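# NON-PARAMETRIC ESTIMATION FOR MARKOV PROCESSES WITH UNKNOWN SMOOTHNESS AND UNKNOWN DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Banon proved that a recursive kernel estimate of the density of a stationary Markov process is consistent under condition $G_2$. Under the same condition, in any dimension $d$, we construct an on-line estimate that needs no knowledge of the smoothness, of the local dynamics or of the constants in $G_2$, and we prove an oracle inequality for its error at a point.

Suppose that the density has Hölder exponent $\beta$, at most the order of the kernel, and that sojourn times in a cube of side $h$ are of order $h^\kappa$, with $\kappa<d$. The error at time $t$ is then of order at most $(\log t/t)^{\beta/(2\beta+d-\min(\beta,\kappa))}$, times an arbitrarily slowly growing factor when $\beta\le\kappa$. No estimate that is nearly optimal for smooth densities can do better on these classes. Thus adaptation to both exponents costs a power of $t$ exactly when $\beta<\kappa$, although adaptation to either one costs at most a logarithm.

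The results are applied to diffusions and to the identification of a scalar drift.

## 0) Introduction

The drift of a stationary scalar diffusion

$$dX_t=m(X_t)\,dt+\sigma(X_t)\,dW_t \tag{0-1}$$

can be recovered from $\sigma$ and the stationary density $p$. With this aim, [Banon 1976] proved that recursive kernel estimates of $p(x_0)$ and $p'(x_0)$ converge in quadratic mean for any stationary Markov process satisfying Rosenblatt's condition $G_2$, and asked for the rate. The rate and the right bandwidth depend on the smoothness of $p$ and on the speed at which the process leaves small sets. Condition $G_2$ specifies neither. We determine what can be achieved when both are unknown.

Let $\{X_t,\ t\ge0\}$ be a measurable stationary Markov process in $R^d$, with marginal law $\mu$ and transition operators $H_t$. Write $|H_t|_2$ for the norm of $H_t$ on the centered functions of $L^2(\mu)$. We assume throughout:

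$G_2$: $|H_s|_2<1$ for some $s>0$.

By the semigroup property, this is equivalent to

$$\Gamma=1+\sum_{j\ge0}|H_j|_2<\infty .$$

Let $B_h=x_0+[-h,h]^d$ and $B=B_1$, and suppose that $\mu$ has a density $p$ on $B$. The local dynamics are measured by

$$\Lambda(h)=E\Big(\int_0^1 1_{B_h}(X_s)\,ds\Big)^2 .$$

For constants $M$ and $\Gamma_0$, let $\mathcal M(\beta,\kappa)$ be the class of processes such that

$$\Gamma\le\Gamma_0,\qquad \|p\|_{C^\beta(B)}\le M,\qquad \Lambda(h)\le M(2h)^dh^\kappa\quad(0<h\le1). \tag{0-2}$$

Here $C^\beta$ is the Hölder norm involving derivatives of order less than $\beta$. For $\kappa=0$ the last condition follows from the second. Non-degenerate diffusions in dimension $d\ge3$ have $\kappa=2$.

For $0\le\kappa<d$, the minimax rate on $\mathcal M(\beta,\kappa)$ is $t^{-\beta/(2\beta+d-\kappa)}$. We show that the best rate for an estimate that must serve all the classes is

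$$\psi_t(\beta,\kappa)=\Big(\frac{\log t}{t}\Big)^{\beta/(2\beta+d-\min(\beta,\kappa))}. \tag{0-3}$$

When $\beta\le\kappa$ and $\Gamma_0$ is unknown, an arbitrarily slowly growing factor must be added. The precise statements are Theorems 2-1 and 3-1.

Much has been proved since Banon's paper.

- Almost sure convergence under $G_2$ is due to [Nguyen 1979].
- Rates faster than those for independent data appear in [Castellana and Leadbetter 1986] and [Blanke and Bosq 2000]. Adaptation to the regularity of the paths, under conditions on joint densities, is studied in [Blanke 2004].
- Rates for elliptic diffusions are obtained in [Kutoyants 2004], [Dalalyan and Reiss 2007] and [Amorino and Gloter 2021], and for planar kinetic diffusions in [Delattre, Gloter and Yoshida 2020].
- Adaptation to smoothness is treated in [Strauch 2018], [Amorino and Gloter 2021] and, for general Markov processes, [Dexheimer, Strauch and Trottner 2020].

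These last three procedures build the variance formula of an elliptic diffusion into the selection rule. The last one assumes a heat kernel bound $Cs^{-d/2}$ and exponential $\beta$-mixing, and pays an iterated logarithm in sup-norm for not knowing the constants. Our oracle inequality assumes only $G_2$, and the transition law need not have a density. To our knowledge, both this inequality and the change of regime at $\beta=\kappa$ are new.

Section 1 contains the estimate and the oracle inequality. Rates are derived in section 2 and shown to be optimal in section 3. Section 4 returns to diffusions.

## 1) Estimation of $p(x_0)$ and its derivatives for Markov processes

We build a confidence interval for the mean of each kernel estimate, and then compare the intervals. The comparison follows [Lepski 1990], in the form of [Kerkyacharian, Lepski and Picard 2001] and [Goldenshluger and Lepski 2011]. For independent data, intervals formed from order statistics of block means are used in [Devroye, Lerasle, Lugosi and Oliveira 2016] and [Kuchibhotla, Balakrishnan and Wasserman 2024]. The additional point here is Lemma 1-2, which makes such intervals valid under $G_2$ without putting $\Gamma$ into their leading term.

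Fix a multi-index $\nu$ and let $\theta=\partial^\nu p(x_0)$. Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Put $K_h(x)=\prod_i h_i^{-1}K(x_i/h_i)$.

The bandwidth family $\mathcal H$ is either $\{2^{-j}(1,\dots,1):j\ge0\}$ (isotropic) or $\{2^{-j}:j\ge0\}^d$ (anisotropic). Inequalities and maxima $h\vee h'$ are taken coordinatewise. Define

$$f_h(x)=(\partial^\nu K_h)(x_0-x),\qquad F_h=\sup|f_h|,\qquad \theta_h=Ef_h(X_0),$$

$$v(h)=E\Big(\int_0^1f_h(X_s)\,ds\Big)^2,\qquad \bar v(h)=\max_{h'\in\mathcal H,\ h'\ge h}v(h'),$$

$$b(h)=|\theta_h-\theta|\ \vee\ \sup_{h'\in\mathcal H}|\theta_{h\vee h'}-\theta_{h'}| .$$

Given $t$, let $T$ be the power of two with $2T\le t<4T$, and put

$$N=\lceil5000(d+|\nu|+1)\log T\rceil,\qquad n=\lfloor T/2N\rfloor,\qquad \mathcal H_T=\{h\in\mathcal H:\min_i h_i\ge1/T\}.$$

We consider only $t$ large enough that $n\ge1$. Choose any $\lambda=\lambda_T\le\log T$ tending to infinity, for instance $\log\log T$. We also write $\lambda_t$ for this number.

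The $i$-th block is the time interval $[T+2(i-1)n,\ T+(2i-1)n]$, for $i=1,\dots,N$. For $h\in\mathcal H_T$, let $Y_k=\int_k^{k+1}f_h(X_s)\,ds$. Summing over the $n$ unit intervals of block $i$, set

$$S_i=\sum Y_k,\qquad Q_i=\sum Y_k^2,\qquad R_i=\sqrt{Q_i}+\lambda F_h . \tag{1-1}$$

Let $I_h$ be the interval whose left end is the $\lceil N/40\rceil$-th smallest of the $(S_i-R_i)/n$, and whose right end is the $\lceil N/40\rceil$-th largest of the $(S_i+R_i)/n$. With $h'$ ranging over $\mathcal H_T$, put

$$\hat b(h)=\max_{h'}\operatorname{dist}(I_{h\vee h'},I_{h'}),\qquad \hat w(h)=\max_{h'\ge h}|I_{h'}| .$$

Let $\hat h$ minimize $\hat b+\hat w$ over $\mathcal H_T$, with a fixed rule for ties. **The estimate $p_t^{(\nu)}$ is a median of the $S_i/n$ at bandwidth $\hat h$.** It lies in $I_{\hat h}$. For $\nu=0$ we write $p_t$.

In the next three lemmas $h$ is fixed, $F=F_h$ and $v=v(h)$. We write $S,Q,R$ for the quantities of one block, and $\tilde S=S-n\theta_h$.

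The Markov property implies that two square integrable variables, one depending on the path before time $s$ and the other on the path after $s+u$, have correlation at most $|H_u|_2$ in absolute value. We use this repeatedly.

**Lemma 1-1** (moments of a block)

$$E\tilde S^2\le2\Gamma nv,\qquad \operatorname{Var}Q\le2\Gamma nF^2v,\qquad |E\tilde S^4-3(E\tilde S^2)^2|\le144\,\Gamma^3nF^2v .\qquad\#$$

**Proof**

Put $\rho_0=1$ and $\rho_a=|H_{a-1}|_2$ for $a\ge1$. Then $\sum_a\rho_a=\Gamma$ and $\rho_{a+b}\le\rho_a\rho_b$. Let $\mathcal F_k$ be generated by the path on $[k,k+1]$, and let $E_k=E(\cdot|\mathcal F_k)-E(\cdot)$. On $L^2(\mathcal F_{k+a})$, the operator $E_k$ has norm at most $\rho_a$. Summing covariances gives the first two bounds, since $EY_k^4\le F^2v$.

Let $Z_k=Y_k-\theta_h$, so that $|Z_k|\le2F$ and $EZ_k^2\le v\le F^2$. Take $i\le j\le k\le l$, with successive differences $a,b,c$. By the Markov property,

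$$EZ_iZ_jZ_kZ_l-EZ_iZ_j\,EZ_kZ_l=E\big[Z_i\,E_i\big(Z_j\,E_j(Z_k\,E_kZ_l)\big)\big].$$

The right side is at most $4F^2v\rho_a\rho_b\rho_c$ in absolute value. The other two products of covariances are bounded by $v^2\rho_{a+b}\rho_{b+c}$ and $v^2\rho_{a+b+c}\rho_b$, hence each by $F^2v\rho_a\rho_b\rho_c$.

The joint cumulant of the four variables is therefore bounded by $6F^2v\rho_a\rho_b\rho_c$. Summing over $i,a,b,c$ and over at most 24 orderings gives the last bound. #

**Lemma 1-2** (both sides of the mean are reached)

If $\lambda\ge70\,\Gamma^{3/2}$, then

$$P(\tilde S+R\ge0)\ge\tfrac1{20},\qquad P(\tilde S-R\le0)\ge\tfrac1{20}, \tag{1-2}$$

$$P\big(|\tilde S|+R>35\sqrt{\Gamma nv}+\lambda F\big)\le\tfrac1{100}. \tag{1-3}$$

#

**Proof**

Let $s^2=E\tilde S^2$. We may assume $s>0$.

Suppose first that $E\tilde S^4\le4s^4$. Hölder's inequality gives $E|\tilde S|\ge s/2$. As $\tilde S$ is centered, its positive and negative parts each have mean at least $s/4$. By the Schwarz inequality, each sign has probability at least $1/16$, which proves (1-2).

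Otherwise Lemma 1-1 gives $s^2\le12\,\Gamma^{3/2}Fx$, where $x=\sqrt{nv}$. Put $A=200\,\Gamma^{3/2}$.

- If $x\le AF$, then $s^2\le2400\,\Gamma^3F^2$, so $P(|\tilde S|>\lambda F)<1/2$.
- If $x>AF$, then $P(|\tilde S|>x/2)\le48\,\Gamma^{3/2}/A<1/4$. Since $EQ=x^2$, we also have $P(Q<x^2/4)\le4\Gamma/A^2<1/4$.

In both cases $P(|\tilde S|\le R)\ge1/2$, and (1-2) follows.

Finally, $P(|\tilde S|>20\sqrt{\Gamma nv})\le1/200$ and $P(\sqrt Q>15\sqrt{nv})\le1/225$. This gives (1-3). #

**Lemma 1-3** (validity of the intervals)

Let $\lambda\ge70\,\Gamma^{3/2}$. With probability at least $1-3(e^{-N/2500}+N|H_n|_2)$,

$$\theta_h\in I_h\qquad\text{and}\qquad|I_h|\le2\big(35\sqrt{\Gamma v/n}+\lambda F/n\big).\qquad\#$$

**Proof**

Let $A_i$ be an event of block $i$, for each $i$. Any function of $1_{A_1},\dots,1_{A_{i-1}}$ bounded by one has covariance at most $|H_n|_2/2$ with $1_{A_i}$. By induction, the joint law of the $N$ indicators is within $N|H_n|_2$, in total variation, of the product of its marginals.

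The interval can miss $\theta_h$ only if one of the two events in (1-2) occurs in fewer than $N/40$ blocks. The length bound can fail only if the event in (1-3) occurs in at least $N/40$ blocks. For independent blocks, Hoeffding's inequality bounds each of these three probabilities by $e^{-N/2500}$. #

**Theorem 1-1** (oracle inequality under $G_2$)

Let $X$ satisfy $G_2$, and let $p$ have continuous derivatives up to order $|\nu|$ on $B$. Put

$$\mathcal E_t=\min_{h\in\mathcal H_T}\Big\{b(h)+\Big(\frac{\Gamma\,\bar v(h)\log t}{t}\Big)^{1/2}+\frac{\lambda_tF_h\log t}{t}\Big\}. \tag{1-4}$$

There are $C=C(d,\nu,K)$ and $t_0$, the latter depending on the process only through an upper bound for $\Gamma$, such that for $t\ge t_0$

$$E^{1/2}\big(p_t^{(\nu)}-\theta\big)^2\le C\,\mathcal E_t+C(1+|\theta|)\,t^{-1/2}. \tag{1-5}$$

Almost surely, $|p_t^{(\nu)}-\theta|\le C\mathcal E_t$ for all large $t$. In particular, $p_t^{(\nu)}\to\theta$ in quadratic mean and almost surely.

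If a bound $\Gamma_0\ge\Gamma$ is known, the same statements hold with the constant $\lambda=70\,\Gamma_0^{3/2}$. #

**Proof**

Since $|H_j|_2$ is non-increasing, $|H_{\lfloor2\Gamma\rfloor}|_2\le1/2$, and so $|H_n|_2\le2^{-\lfloor n/2\Gamma\rfloor}$. Let $\Omega_T$ be the event on which the conclusion of Lemma 1-3 holds for all $h\in\mathcal H_T$. For $t\ge t_0$,

$$P(\Omega_T^c)\le C(\log T)^d\,T^{-2(d+|\nu|+1)}. \tag{1-6}$$

Fix $h\in\mathcal H_T$. On $\Omega_T$ we have

$$\hat b(h)\le b(h),\qquad \hat w(h)\le70\sqrt{\Gamma\bar v(h)/n}+2\lambda F_h/n .$$

Pass from $I_{\hat h}$ to $I_{h\vee\hat h}$, and then to $I_h$. The two gaps are at most $\hat b(h)$ and $\hat b(\hat h)$. The three lengths are at most $\hat w(\hat h)$, $\hat w(h)$ and $\hat w(h)$. By the definition of $\hat h$,

$$|p_t^{(\nu)}-\theta_h|\le\hat b(\hat h)+\hat w(\hat h)+\hat b(h)+2\hat w(h)\le2\hat b(h)+3\hat w(h).$$

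As $n$ is of order $t/\log t$, this gives $|p_t^{(\nu)}-\theta|\le C\mathcal E_t$ on $\Omega_T$.

We always have $|p_t^{(\nu)}|\le CT^{d+|\nu|}$, so (1-6) yields (1-5). The Borel–Cantelli lemma along the powers of two gives the almost sure bound.

For convergence, write $\theta_h=\int\prod_iK(z_i)\,\partial^\nu p(x_0-hz)\,dz$, with the product $hz$ taken coordinatewise. The vectors $h\vee h'$ and $h'$ differ by at most $h$, so uniform continuity gives $b(h)\to0$ as $h\to0$. For fixed $h$, the last two terms of (1-4) tend to zero. Hence $\mathcal E_t\to0$. #

**Remark 1-1**

The estimate is computed on-line. Each $Y_k$ is obtained by integrating $f_h(X_s)$, and is added into (1-1) at the end of its unit interval. The path is never stored, and the output is renewed at the powers of two. With the isotropic family, $O(\log^2t)$ numbers are kept. #

**Remark 1-2**

If only almost sure bounds are wanted, take $N=\lceil2500(d+2)\log\log T\rceil$. The probabilities $P(\Omega_T^c)$ remain summable, so $\log t$ may be replaced by $\log\log t$ in (1-4).

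The proofs also apply unchanged when $X_t$ is a measurable function of a stationary Markov process that satisfies $G_2$ on another state space. #

## 2) Rates of convergence

In this section $\nu=0$, the family $\mathcal H$ is isotropic, and $0<\beta\le\ell$. Constants may depend on the class and on $K$. Taylor's formula and (0-2) give, on $\mathcal M(\beta,\kappa)$ with $\kappa\le d$,

$$b(h)\le Ch^\beta,\qquad \bar v(h)\le Ch^{\kappa-d},\qquad F_h\le Ch^{-d}. \tag{2-1}$$

A small correction avoids a logarithmic loss when the variance is almost independent of the bandwidth. Let

$$\bar p_t=\frac1T\int_T^{2T}f_{1/T}(X_s)\,ds,\qquad \delta_T=\frac{(\log T)^2}{\sqrt T},$$

and let $\tilde p_t$ be the point of $[p_t-\delta_T,\ p_t+\delta_T]$ nearest to $\bar p_t$. It uses no information about the process either.

**Theorem 2-1** (both exponents unknown)

(a) Let $0\le\kappa<d$. For large $t$, uniformly on $\mathcal M(\beta,\kappa)$,

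$$E^{1/2}(\tilde p_t-p(x_0))^2\le\begin{cases}C\,\psi_t(\beta,\kappa)&\text{if }\beta>\kappa,\\[2pt] C\,\lambda_t^{\beta/(\beta+d)}\,\psi_t(\beta,\kappa)&\text{if }\beta\le\kappa.\end{cases}$$

The same holds for $p_t$. If $\Gamma_0$ is known, $\lambda_t$ may be taken constant.

(b) Let $\beta>d$ and $j\in\{0,1\}$. For large $t$, uniformly over the processes of $\mathcal M(\beta,0)$ that satisfy $\Lambda(h)\le Mh^{2d}\log^j(e/h)$ for all $h\le1$,

$$E(\tilde p_t-p(x_0))^2\le C(\log t)^j/t .\qquad\#$$

**Proof**

(a) Insert (2-1) in (1-4), with a dyadic $h$ of the order of

$$\max\Big\{(\log t/t)^{1/(2\beta+d-\kappa)},\ (\lambda_t\log t/t)^{1/(\beta+d)}\Big\}.$$

This bandwidth belongs to $\mathcal H_T$ for large $t$, and all three terms of (1-4) are $O(h^\beta)$. The first entry of the maximum dominates if $\beta>\kappa$, and the second otherwise. This proves the claim for $p_t$. Since $\kappa<d$, we have $|\tilde p_t-p_t|\le\delta_T=o(\psi_t)$.

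(b) Take $h$ of order $t^{-1/2\beta}$ in (1-4). As $\beta>d$, we get $\mathcal E_t\le C\log t/\sqrt t=o(\delta_T)$. On $\Omega_T$, the interval defining $\tilde p_t$ therefore contains $p(x_0)$, and

$$|\tilde p_t-p(x_0)|\le|\bar p_t-p(x_0)| .$$

The bias of $\bar p_t$ is $O(T^{-\beta})$. By Lemma 1-1 its variance is at most $2\Gamma v(1/T)/T\le C(\log t)^j/t$. By (1-6), the complement of $\Omega_T$ contributes $O(1/t)$. #

The last term of (1-4) can be removed as soon as one of the two exponents is known. The arguments for this are standard.

**Theorem 2-2** (one exponent known)

(a) Given $\beta$ and $M$, there is an estimate whose mean square error is $O(t^{-2\beta/(2\beta+d-\kappa)})$ on $\mathcal M(\beta,\kappa)$, for every $\kappa\in[0,d)$ and every $\Gamma_0$.

(b) Given $\kappa\in[0,d)$, $M$ and $\Gamma_0$, there is an estimate whose mean square error is $O((\log t/t)^{2\beta/(2\beta+d-\kappa)})$ on $\mathcal M(\beta,\kappa)$, for every $\beta\le\ell$. #

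**Proof**

(a) Let $a_j$ be the average of $f_{2^{-j}}(X_s)$ over $[T,2T]$. Then $\operatorname{Var}a_j\le C2^{j(d-\kappa)}/T$, and $|Ea_j-Ea_{j-1}|\le C_12^{-j\beta}$ with $C_1$ known.

Truncate $a_j-a_{j-1}$ at $\pm C_12^{-j\beta}$, and add these increments to $a_0$ for $1\le j\le\beta^{-1}\log_2T$. Truncation moves each increment closer to $Ea_j-Ea_{j-1}$. By Minkowski's inequality, the root mean square error is at most

$$CT^{-1/2}+C\sum_{j\ge1}\min\big\{2^{-j\beta},\ 2^{j(d-\kappa)/2}T^{-1/2}\big\}\le CT^{-\beta/(2\beta+d-\kappa)} .$$

(b) Use the dyadic bandwidths $h\ge T^{-1/(d-\kappa)}$. Replace $I_h$ by the interval centered at the median of the $S_i/n$, with half-length $20(\Gamma_0C_2h^{\kappa-d}/n)^{1/2}$, where $C_2h^{\kappa-d}$ is the known bound on $v(h)$.

By Chebyshev's inequality and the argument of Lemma 1-3, all these intervals contain their $\theta_h$, except with probability $O(T^{-2})$. Select $\hat h$ as before and truncate the result to $[0,M]$. The proof of Theorem 1-1 gives (1-4) without its last term, and we take $h$ of order $(\log t/t)^{1/(2\beta+d-\kappa)}$. #

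## 3) Lower bounds

The logarithm in (0-3) is the usual price of pointwise adaptation ([Lepski 1990], [Brown and Low 1996]). The power of $t$ lost when $\beta<\kappa$ has another cause. A process with a smooth density may spend part of its time in rare long sojourns. If none of them is observed, it looks like a fast process with a rough density.

For independent data, the exponent $\beta/(\beta+d)$ occurs where the density is very small [Patschkowski and Rohde 2016]. Here it occurs with densities bounded away from zero near $x_0$.

Take $x_0=0$, and fix $0\le\kappa<d$ and $\Gamma_0>2$. Choose $\gamma>0$ such that $1+(1-e^{-\gamma})^{-1}\le\Gamma_0$.

For a density $p$ on $B$ and a positive function $r$ with $Z=\int rp<\infty$, consider the following process. At $x$ it waits an exponential time of rate $r(x)$, and then jumps to an independent point with density $\pi=rp/Z$. Let $P(r,p)$ be its law when $X_0$ has density $p$. We use

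$$r_0(x)=\gamma|x|_\infty^{-\kappa},\qquad p_0=2^{-d}1_B .$$

**Lemma 3-1** (a family of jump processes)

The process $P(r,p)$ is stationary and Markov, with $|H_s|_2\le e^{-s\inf r}$. There is $M_0=M_0(d,\kappa,\Gamma_0)\ge2$ such that, for $M\ge M_0$, the process $P(r_0,p)$ belongs to $\mathcal M(\beta,\kappa)$ whenever $p_0/2\le p\le2p_0$ and $\|p\|_{C^\beta(B)}\le M$. #

**Proof**

After the first jump the sojourns are independent and identically distributed, so there is no explosion. The flux $r(x)p(x)\pi(y)$ is symmetric. Hence the process is reversible with respect to $p$, with Dirichlet form

$$Z\operatorname{Var}_\pi\phi=\min_c\int(\phi-c)^2rp\ \ge\ (\inf r)\operatorname{Var}_p\phi .$$

This gives the bound on $|H_s|_2$.

For any stationary Markov process,

$$\Lambda(h)\le2\mu(B_h)\sup_{x\in B_h}E_x\int_0^11_{B_h}(X_s)\,ds . \tag{3-1}$$

Under $P(r_0,p)$, the first sojourn contributes at most $h^\kappa/\gamma$ to the last expectation. Each later sojourn lasts more than one time unit with probability bounded below. So the mean number of those that begin before time one is bounded.

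Each of these spends a mean time $\int_{B_h}\pi/r_0=\mu(B_h)/Z\le Ch^d$ in $B_h$, independently of its starting time. Thus $\Lambda(h)\le Ch^d(h^\kappa+h^d)\le Ch^{d+\kappa}$. #

Fix a smooth $\varphi$ supported in $B$, with $0\le\varphi\le1$ and $\varphi(0)=1$. Put

$$\varepsilon(x)=c_0h^\beta\varphi(x/h),\qquad \eta=\int\varepsilon p_0,\qquad p_1=\frac{(1-\varepsilon)p_0}{1-\eta}.$$

For a small constant $c_0$ and all small $h$, we have $\varepsilon\le1/2$, and $P_1=P(r_0,p_1)$ belongs to $\mathcal M(\beta,\kappa)$. Moreover

$$\eta\asymp h^{\beta+d},\qquad \Delta=p_0(0)-p_1(0)\asymp h^\beta. \tag{3-2}$$

All laws below are restricted to the time interval $[0,t]$.

**Lemma 3-2** (two comparisons)

(a) With $P_0=P(r_0,p_0)$, the Kullback divergence satisfies

$$KL(P_1,P_0)\le C(1+th^{2\beta+d-\kappa}).$$

(b) Let $0<\gamma'\le\gamma$. For a Borel set $D\subset B$, let $r_D=\gamma'$ on $D$ and $r_D=r_0$ elsewhere, and put $P_D=P(r_D,p_0)$. Then, for every event $A$,

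$$\sup_DP_D(A)\ \ge\ \tfrac12\,e^{-8\gamma't\eta}\,\big(P_1(A)-\tfrac14\big). \tag{3-3}$$

#

**Proof**

Let $J$ be the number of jumps and $Z_1=\int r_0(1-\varepsilon)p_0$. By stationarity, $E_1J=tZ_1/(1-\eta)\le2tZ_1$.

(a) The two processes have the same jump rates. Denoting their jump densities by $\pi_1$ and $\pi_0$, we get

$$KL(P_1,P_0)=KL(p_1,p_0)+E_1J\cdot KL(\pi_1,\pi_0).$$

The first term is bounded. Since $\pi_1/\pi_0$ is proportional to $1-\varepsilon$, the last divergence is at most $C\int\varepsilon^2\pi_0\le Ch^{2\beta+d-\kappa}$.

(b) We choose $D$ at random. Partition $B$ into small equal cubes. Put each cube in $D$ independently, with probability equal to the value of $\varepsilon$ at its center.

Let the mesh tend to zero, with $t$ and $h$ fixed. The mean of $Z_D=\int r_Dp_0$ tends to $Z_1+\gamma'\eta$. Its variance is at most $\sum_{\text{cubes}}(\int_{\text{cube}}r_0p_0)^2$, which tends to zero because $r_0$ is integrable. So $Z_D\to Z_1+\gamma'\eta$ in probability.

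Under $P_1$, the visited points $y_0,\dots,y_J$ are almost surely distinct. On the paths that avoid $D$, the holding rates of $P_D$ and $P_1$ agree, and

$$\frac{dP_D}{dP_1}=(1-\eta)\Big(\frac{Z_1}{Z_D}\Big)^J\prod_{i=0}^J\frac1{1-\varepsilon(y_i)} .$$

For a fixed path, the probability that $D$ contains none of the $y_i$ tends to $\prod_i(1-\varepsilon(y_i))$. Averaging over $D$ and applying Fatou's lemma, we obtain

$$\sup_DP_D(A)\ge(1-\eta)\,E_1\big[1_A\,(1+\gamma'\eta/Z_1)^{-J}\big].$$

By Markov's inequality, $J\le8tZ_1$ with $P_1$-probability at least $3/4$. This gives (3-3). #

For an estimate $\hat\theta_t$ based on the path up to time $t$, write

$$\mathcal R_t(\hat\theta;\beta,\kappa)=\sup_{\mathcal M(\beta,\kappa)}E(\hat\theta_t-p(x_0))^2 .$$

**Theorem 3-1** (optimality)

Let $\beta>0$, $0\le\kappa<d$, $\Gamma_0>2$ and $M\ge M_0$.

(a) For large $t$, every estimate satisfies $\mathcal R_t(\hat\theta;\beta,\kappa)\ge c\,t^{-2\beta/(2\beta+d-\kappa)}$, with $c>0$.

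(b) Suppose that, for some $\beta'>0$ and some $a>2\beta/(2\beta+d-\min(\beta,\kappa))$,

$$\mathcal R_t(\hat\theta;\beta',0)=O(t^{-a}). \tag{3-4}$$

Then

$$\liminf_{t\to\infty}\ \psi_t(\beta,\kappa)^{-2}\,\mathcal R_t(\hat\theta;\beta,\kappa)>0 . \tag{3-5}$$

(c) Suppose that $\beta\le\kappa$, and that (3-4) holds for every value of the bound on $\Gamma$, with the same $\beta'$ and $a$. Then the limit in (3-5) is infinite. #

**Proof**

(a) Take $h=t^{-1/(2\beta+d-\kappa)}$. Both $P_0$ and $P_1$ belong to the class, and their divergence is bounded. The two-point bound ([Tsybakov 2009], Theorem 2.2) gives a risk of at least $\Delta^2e^{-KL}/16$.

(b) Let $A=\{|\hat\theta_t-p_0(0)|>\Delta/2\}$. If $P_1(A)\le1/2$, the risk under $P_1$ is at least $\Delta^2/8$. We shall choose $h$ so that $P_1(A)\le1/2$ and $\Delta\asymp\psi_t(\beta,\kappa)$.

Take $\gamma'=\gamma$. The processes $P_0$ and $P_D$ all have the constant density $p_0$, and belong to $\mathcal M(\beta',0)$. When $\Delta\asymp\psi_t$, condition (3-4) and Chebyshev's inequality give

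$$P_0(A)\le t^{-a'},\qquad \sup_DP_D(A)\le t^{-a'} \tag{3-6}$$

for large $t$. Here $a'>0$ depends only on $a,\beta,\kappa,d$.

If $\beta>\kappa$, take $h=(c\log t/t)^{1/(2\beta+d-\kappa)}$. Applying the data processing inequality to $1_A$ gives

$$P_1(A)\log\frac1{P_0(A)}\le KL(P_1,P_0)+\log2 .$$

By Lemma 3-2(a) and (3-6), $P_1(A)\le1/2$ for small $c$ and large $t$.

If $\beta\le\kappa$, take $h=(c\log t/(\gamma't))^{1/(\beta+d)}$. By (3-2), we can choose $c$ independently of $\gamma'$ so that $8\gamma't\eta\le\frac12a'\log t$. Then (3-3) and (3-6) give $P_1(A)\le\frac14+2t^{-a'/2}\le\frac12$. Hence

$$\mathcal R_t(\hat\theta;\beta,\kappa)\ge c'\Big(\frac{\log t}{\gamma't}\Big)^{2\beta/(\beta+d)} \tag{3-7}$$

for large $t$, with $c'>0$ independent of $\gamma'$.

(c) Now (3-6) is available for every $\gamma'\in(0,\gamma]$, while $P_1$ stays in the fixed class $\mathcal M(\beta,\kappa)$. Let $\gamma'\to0$ in (3-7). #

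Since $\kappa<d$, the threshold for $a$ is less than one. So (3-4) holds for any estimate that attains, up to logarithms, the rate $t^{-\beta'/(2\beta'+d)}$ on $\mathcal M(\beta',0)$ for a sufficiently large $\beta'$. Our estimate does so when $\ell\ge\beta'$. Among such estimates, neither the exponent, nor the logarithm, nor the presence of an unbounded factor in Theorem 2-1(a) can be improved.

**Corollary 3-1** (the price of double adaptation)

Let $0<\beta<\kappa<d$ and $\beta'>\beta d/(d-\beta)$, with $M$ and $\Gamma_0$ as above. No estimate attains the minimax rates on both $\mathcal M(\beta,\kappa)$ and $\mathcal M(\beta',0)$, even up to factors $t^{o(1)}$. #

**Proof**

The condition on $\beta'$ means $2\beta'/(2\beta'+d)>2\beta/(\beta+d)$. Theorem 3-1(b) therefore applies, and $\beta/(\beta+d)<\beta/(2\beta+d-\kappa)$. #

**Remark 3-1**

If partially observed processes are allowed, as in Remark 1-2, the same loss occurs on ordinary diffusions. Let $d\ge3$ and $1\le\beta<2$. Take for $p_0$ the standard Gaussian density, and for $P_1$ the stationary solution of $dX=\nabla\log p_1(X)\,dt+\sqrt2\,dW$.

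Pause this diffusion at rate $\varepsilon/(1-\varepsilon)$, for exponential times of mean one. Together with the pause indicator, it is a reversible Markov process. Its invariant densities are $(1-\varepsilon)p_0$ while running and $\varepsilon p_0$ while paused, so the observed marginal is $p_0$. Its Dirichlet form is

$$\int|\nabla\phi_1|^2(1-\varepsilon)p_0+\int(\phi_1-\phi_2)^2\varepsilon p_0 ,$$

and the Gaussian Poincaré inequality gives a spectral gap of at least $1/4$.

The paths with no pause have density $(1-\eta)\exp\{-\int_0^t\frac{\varepsilon}{1-\varepsilon}(X_s)\,ds\}$ with respect to $P_1$, and the integral has mean at most $2t\eta$. So (3-3) holds for this process with $\gamma'=1$. Any estimate with risk $O(t^{-a})$ uniformly over the paused processes, where $a>2\beta/(\beta+d)$, therefore obeys (3-7) on the diffusions $P_1$. #

## 4) Estimation of $p(x_0)$ and $m(x_0)$ for diffusion processes

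Let $X$ be a stationary solution of (0-1) in $R^d$, with locally Lipschitz coefficients. We use the estimates already defined, without modification.

**Lemma 4-1** (sojourn times)

Suppose that $p$ is bounded on $B$ and that $\sigma(x_0)$ has rank at least $k=\min(d,3)$. Then $\Lambda(h)\le Ch^d\tau(h)$, where $\tau(h)$ equals $h$, $h^2\log(e/h)$ or $h^2$ according as $k=1$, $2$ or $3$. #

**Proof**

It is enough to consider small $h$. Choose a linear map $\Pi:R^d\to R^k$ with $\Pi\sigma\sigma^{T}(x_0)\Pi^{T}=I$. Put $z=\Pi(x-x_0)$ and $\varrho=(h^2+|z|^2)^{1/2}$.

On a small ball $U$ about $x_0$, the process $z(X_t)$ has bounded drift and diffusion matrix $I+O(|x-x_0|)$. When $k\le2$, this error is $O(\varrho)$. The Laplacian in $z$ satisfies

- $\nabla^2\varrho=h^2/\varrho^3$ for $k=1$;
- $\nabla^2\log\varrho=2h^2/\varrho^4$ and $\nabla^2\varrho\ge1/\varrho$ for $k=2$;
- $\nabla^2\varrho^{-1/2}\le-\frac14\varrho^{-5/2}$ for $k=3$.

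Let $L$ be the generator. For $C_1$ large and $U$ small, we obtain on $U$, in the three cases respectively,

$$L(-\varrho)\le-\frac{h^2}{2\varrho^3}+C,\qquad L(-\log\varrho-C_1\varrho)\le-\frac{h^2}{\varrho^4},\qquad L\varrho^{-1/2}\le-\frac{\varrho^{-5/2}}{16}.$$

Let $\zeta$ be the exit time from $U$. Choose $s_0\le1$ such that $P_x(\zeta\le s_0)\le1/2$ for all $x$ near $x_0$. Since $\varrho\asymp h$ on $B_h$, Dynkin's formula gives

$$E_x\int_0^{\zeta\wedge s_0}1_{B_h}(X_s)\,ds\le C\tau(h),\qquad x\in B_h .$$

Put $G=\sup_xE_x\int_0^{s_0}1_{B_h}(X_s)\,ds$. The strong Markov property, at the hitting time of $B_h$ and at $\zeta$, gives $G\le C\tau(h)+G/2$. Cover $[0,1]$ by intervals of length $s_0$ and apply (3-1). #

Combining this lemma with Theorem 2-1 gives the following result.

**Theorem 4-1** (rates for $\tilde p_t$)

Let $X$ satisfy $G_2$ and the rank condition of Lemma 4-1, and let $p\in C^\beta(B)$ with $\min(d,2)<\beta\le\ell$. Then

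$$E(\tilde p_t-p(x_0))^2=\begin{cases}O(1/t)&d=1,\\ O(\log t/t)&d=2,\\ O\big((\log t/t)^{2\beta/(2\beta+d-2)}\big)&d\ge3.\end{cases}\qquad\#$$

For $d\le2$ these are the minimax rates for elliptic diffusions ([Kutoyants 2004], [Amorino and Gloter 2021]). For $d\ge3$ they differ from them only by the logarithm. The estimate attains them without being told that $X$ is a diffusion.

**Remark 4-1**

The anisotropic family also adapts to directional smoothness. Let $d\ge3$ and assume $G_2$. Suppose that, for $s\le1$, the transition density is at most $Cs^{-d/2}\exp(-|y-\xi_s(x)|^2/Cs)$ for some map $\xi_s$, as in Lemma 1 of [Amorino and Gloter 2021].

Write $h_{(1)}\le\dots\le h_{(d)}$ for the ordered bandwidths. The analogue of (3-1) for rectangles gives

$$v(h)\le\frac{C}{\prod_ih_i}\int_0^1\prod_i\min(1,h_i/\sqrt s)\,ds\le\frac{C\log(e/h_{(2)})}{\prod_{i\ge3}h_{(i)}} .$$

The right side is non-increasing in $h$, so it also bounds $\bar v(h)$.

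Let $p$ have directional Hölder exponents $\beta_1\le\dots\le\beta_d\le\ell$ on $B$, with $1/\beta_1+1/\beta_2\le1$. Changing one bandwidth at a time gives $b(h)\le C\sum_ih_i^{\beta_i}$. Put

$$\delta=(\log^2t/t)^{1/(2+\sum_{i\ge3}1/\beta_i)},$$

and take $h_i\asymp\delta^{1/\beta_i}$ in (1-4). The root mean square error of $p_t$ is then $O(\delta)$, which is the minimax rate of that paper up to a logarithmic factor. #

We finally return to the identification problem. For $d=1$ and $\sigma>0$, the stationary density is proportional to $\sigma^{-2}\exp\int2m/\sigma^2$. If $\sigma$ is continuously differentiable, then $m=\frac12(\sigma^2)'+\frac12\sigma^2p'/p$. With $\sigma$ known, define

$$m_t(x_0)=\tfrac12(\sigma^2)'(x_0)+\tfrac12\sigma^2(x_0)\,p_t^{(1)}/p_t ,$$

and put $m_t(x_0)=0$ if $p_t\le0$.

**Theorem 4-2** (almost sure rate for $m_t(x_0)$)

Let $d=1$, and let $\sigma$ be positive and continuously differentiable. Let $X$ satisfy $G_2$, and let $p\in C^\beta(B)$ with $2<\beta\le\ell$. Then, almost surely,

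$$m_t(x_0)-m(x_0)=O\big((\log t/t)^{(\beta-1)/(2\beta-1)}\big).\qquad\#$$

**Proof**

Take $\nu=1$, so that $\int f_h=0$ and $F_h\le Ch^{-2}$. Let $u_0$ solve $\frac12\sigma^2u_0''=f_h$ and vanish to the left of $B_h$. Then $|u_0'|\le C/h$ on $B_h$. Since $\int f_h=0$ and $\sigma^{-2}$ is locally Lipschitz, $|u_0'|\le C$ elsewhere.

Multiply $u_0$ by a fixed smooth cutoff equal to one on $B$, and call the result $u$. It is bounded uniformly in $h$, and Itô's formula gives

$$\int_0^1f_h(X_s)\,ds=-\int_0^1(mu')(X_s)\,ds-\int_0^1(\sigma u')(X_s)\,dW_s+O(1).$$

Thus $v(h)\le C(1+\int u'^2d\mu)\le C/h$. Also $b(h)\le Ch^{\beta-1}$.

Take $h\asymp(\log t/t)^{1/(2\beta-1)}$ in (1-4). The first two terms are $O(h^{\beta-1})$. The third is $O(\lambda_th^{2\beta-3})$, which is $o(h^{\beta-1})$ because $\beta>2$. So $p_t^{(1)}$ has the announced rate almost surely.

For $\nu=0$, the same bandwidth and the bound $\bar v(h)\le C/h$ show that $p_t$ converges at least as fast. Since $p(x_0)>0$, the result follows. #

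Banon's assumptions $A_1$–$A_6$ imply the hypotheses of Theorem 4-2 with $\beta=3$. Where his Corollary 4-1 gives convergence in probability, we obtain, for $\ell\ge3$, the almost sure rate $(\log t/t)^{2/5}$. This order is known for adaptive drift estimation [Spokoiny 2000]. Here it comes from a density estimate that is valid for every $G_2$ process.

## 5) Conclusion

Table 5-1 collects the rates on $\mathcal M(\beta,\kappa)$, for $0\le\kappa<d$ and $\beta\le\ell$.

**Table 5-1** (root mean square error)

| Known to the statistician | Rate attained | Theorems |
|---|---|---|
| $\beta,\ M$ | $t^{-\beta/(2\beta+d-\kappa)}$ | 2-2(a), 3-1(a) |
| $\kappa,\ M,\ \Gamma_0$ | $(\log t/t)^{\beta/(2\beta+d-\kappa)}$ | 2-2(b) |
| $\Gamma_0$ only | $\psi_t(\beta,\kappa)$ | 2-1(a), 3-1(b) |
| nothing; case $\beta>\kappa$ | $(\log t/t)^{\beta/(2\beta+d-\kappa)}$ | 2-1(a), 3-1(b) |
| nothing; case $\beta\le\kappa$ | $(\lambda_t\log t/t)^{\beta/(\beta+d)}$ | 2-1(a), 3-1(c) |

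Several questions are left open. Our lower bounds do not cover $\kappa=d$, anisotropic classes or derivatives. We do not know how far $G_2$ can be weakened without changing (0-3). Finally, the numerical constants of section 1 were chosen for the proofs, and a practical version would need much smaller ones.
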